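# Minimax Testing and Estimation of Strain-Specific Vaccine Efficacy with a Few Randomly Sequenced Cases in Each of Many Strata

Claude

*Autonomous unpublished manuscript*

## Abstract

A sieve test asks whether vaccine efficacy (VE) differs among strains. We determine how much information such a test can retain when only some cases are sequenced. The setting is the stratified cause-specific Cox model with a binary treatment, $J\ge2$ strains, many strata of growing size, and random selection for sequencing within strata. Follow-up in each stratum is divided into cells, within which the strain mix is constant. If the fixation index of the mix between cells is at least $F$, the exact asymptotic minimax efficiency against local alternatives, relative to complete sequencing, is an information-weighted mean of

$$\pi+(1-\pi)\frac{MF^2}{1+(M-1)F}.$$

Here $\pi$ is the sequencing probability and $M$ is the number of sequences in a cell. Dirichlet mixes are least favorable, and a weighted log-rank test attains the bound. A few sequences per cell therefore retain a fixed fraction of the information however small $\pi$ is, whereas the efficiency of augmented inverse probability weighting tends to zero with $\pi$.

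Measuring a sieve effect is harder than detecting it. Suppose there are $d$ cases and $m$ sequences, and that the hazard ratios have range $\Delta$. Under a rank condition, and with the expected number of sequences per cell bounded below, we estimate every VE with error of order $d^{-1/2}+\Delta m^{-1/2}$. This rate cannot be improved in general.

## 1 Introduction

Evidence that a vaccine protects unequally against different strains comes from two sources. One is the comparison of overall VE between regions or periods dominated by different strains. The other is the comparison of sequences from vaccine and placebo cases. Heng, Sun and Gilbert (2022) motivate their work by passing from the first source to the second. They develop inverse probability weighted (IPW) and augmented IPW (AIPW) sieve tests in a Cox model stratified by geography and calendar time, assuming that the probability of obtaining a sequence is bounded away from zero.

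Their model contains both sources of evidence. Its baseline hazards let the strain mix change between strata and over time, while each strain-specific VE stays fixed. A sequence thus identifies the strain of one case and also helps to predict the strains of the unsequenced cases around it. This raises three questions. First, how many sequences does a sieve test need if both uses are exploited? Second, which test is best when there are too few sequences to estimate any local strain mix consistently? Third, does the same number suffice for estimation?

Among methods for missing causes of failure, Goetghebeur and Ryan (1990, 1995) developed tests and estimators for proportional baseline hazards, and Lu and Tsiatis (2005) studied efficiency in that model. Proportionality excludes the changes in strain mix that we use. Gao and Tsiatis (2005), Hyun et al. (2012) and Bakoyannis et al. (2020) allow unrelated baselines, and van der Laan and Gilbert (2023) treat case-only studies. In these papers a fixed positive fraction of causes is observed. When the labeled fraction vanishes in the estimation of a mean, the number of labels governs the rate (Zhang et al., 2023).

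Several of our ingredients are known. Group-level outcomes have been combined with small individual-level samples by Prentice and Sheppard (1995) and Glynn et al. (2008). Antunes et al. (2026) estimate variant-specific effectiveness using external surveillance in place of study sequences. Replacing an unobserved covariate by its predicted value in a score test goes back at least to Tosteson and Tsiatis (1988). Peng et al. (2025) use empirical Bayes weights in a sieve analysis, to correct for sequencing depth within a person. Our predictor is the credibility estimator of Bühlmann (1967), and conjugate priors are known to be least favorable for estimation given two prior moments (Morris, 1983). The contribution here is an exact bound on the power of all sieve tests, a test that attains it, and the contrasting rate for estimation. We know of no earlier result of these kinds.

Section 2 describes the model and Section 3 the procedures. Section 4 states their asymptotic properties, and Section 5 compares them with AIPW. Regularity conditions and proofs are in the Appendix.

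## 2 Stratified cause-specific hazards models and randomly sequenced cases

Stratum $k=1,\dots,K$ has $n_k$ independent, identically distributed participants. Each has a vaccine indicator $Z\in\{0,1\}$, a failure time $T$, a strain $V\in\{1,\dots,J\}$ and a censoring time $C\le\tau$ that is independent of $(T,V)$ given $Z$. Put $X=\min(T,C)$ and $\delta=1\{T\le C\}$. The cause-specific hazards are

$$\lambda_{kj}(t\mid z)=\lambda_{0kj}(t)e^{\alpha_jz},\qquad VE_j=1-\theta_j,\quad \theta_j=e^{\alpha_j}. \tag{1}$$

The hypothesis of no sieve effect is $H_{B0}:\alpha_1=\dots=\alpha_J$. Discrete baseline covariates can be absorbed into the strata.

Each participant has an independent flag $R\sim\text{Bernoulli}(\pi_k)$. We observe $(Z,X,\delta,R)$, and we observe $V$ when $\delta=R=1$. If only cases were randomized to sequencing, flags for the other participants can be generated afterwards. The interval $[0,\tau]$ in each stratum is split into finitely many subintervals, called *cells*. In expressions indexed by a cell $c$, the index $k$ refers to its stratum.

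We consider a sequence of *reference designs* with all-cause hazards $\lambda_k(t)e^{\alpha_0z}$, where $\alpha_0$ is fixed. Under the reference design let

$$y_{kz}(t)=P(Z=z,X\ge t),\qquad s_k=y_{k0}+y_{k1}e^{\alpha_0},\qquad \bar z_k=y_{k1}e^{\alpha_0}/s_k .$$

The expected number of cases and the log-rank information in cell $c$ are

$$d_c=n_k\int_c s_k\lambda_k\,dt,\qquad I_c=n_k\int_c\bar z_k(1-\bar z_k)s_k\lambda_k\,dt .$$

Write $d_k,I_k$ for stratum totals and $d,I$ for overall totals, and let $m=\sum_k\pi_kd_k$.

Fix positive probabilities $\mu_1,\dots,\mu_J$ summing to one. We represent a probability vector by its first $J-1$ coordinates. Let $x_j$ represent the point mass at strain $j$, and put

$$\xi_j=x_j-\mu,\qquad \Sigma=\sum_j\mu_j\xi_j^{\otimes2},$$

where $a^{\otimes2}=aa^T$. Local alternatives are indexed by $h\in\mathbb R^{J-1}$:

$$\alpha_j=\alpha_0+b_j,\qquad b_j=h^T\xi_j/\sqrt I,\qquad \lambda_{0kj}(t)=\lambda_k(t)q_{kj}(t)e^{-b_jg_k(t)}. \tag{2}$$

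Here $q_k(t)$ is a probability vector, the *strain mix*, and $g_k$ is any nonrandom function with values in $[0,1]$. If $g_k=0$, then $q_k$ is the mix among placebo cases. Taking $h=0$ gives $H_{B0}$ with arbitrary baselines. The size of the sieve effect is measured by $h^T\Sigma h=I\sum_j\mu_j(\alpha_j-\alpha_0)^2$.

Mixes may be fixed or random. In the random case, (1) holds given the mixes and probabilities are averaged over them. Call a set of all cells sharing one value of $(n_k,\pi_k,d_c)$ a *group*.

For $0<F<1$, the class $\mathcal G(\mu,F)$ consists of mixes that are independent across strata, equal a constant $q_c$ on each cell, and satisfy

$$\sum_{c\in\mathcal C}I_cE(q_c-\mu)=0,\qquad \sum_{c\in\mathcal C}I_c\{E(q_c-\mu)^{\otimes2}-F\Sigma\}=\Gamma_{\mathcal C}\succeq0 \tag{3}$$

in every group $\mathcal C$. We allow discrepancies in these equalities. Their *error* is $I^{-1}$ times the sum of their norms over groups, and it must tend to zero.

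For two strains, (3) says that the between-cell variance of the mix is at least $F\mu(1-\mu)$. Thus $F$ is a lower bound on the fixation index $F_{ST}$ of Wright (1951). Put $\kappa=(1-F)/F$. Independent Dirichlet$(\kappa\mu_1,\dots,\kappa\mu_J)$ mixes, the model of Balding and Nichols (1995), satisfy (3) with $\Gamma_{\mathcal C}=0$.

## 3 Testing and estimation procedures

### 3.1 A credibility-weighted log-rank test

Suppose cell $c$ has $M_c$ sequenced cases. Predict its mix by

$$\hat q_c=\frac{\kappa\mu+\sum x_{V}}{\kappa+M_c}, \tag{4}$$

where the sum runs over those cases. Give case $\ell$ the weight $W_\ell=x_{V_\ell}$ if it is sequenced. Otherwise set $W_\ell=\hat q_c$, where $c$ is its cell.

Risk sets are formed within stratum and flag. Let $Y_{krz}(t)$ be the number at risk with $R=r$ and $Z=z$. For case $\ell$, evaluate

$$\bar Z_\ell(a)=\frac{Y_{kr1}e^a}{Y_{kr0}+Y_{kr1}e^a},\qquad v_\ell(a)=\bar Z_\ell(a)\{1-\bar Z_\ell(a)\}$$

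at its own stratum, flag and failure time. Let $\hat\alpha$ solve $\sum_\ell\{Z_\ell-\bar Z_\ell(a)\}=0$, and let $\bar W$ be the mean of the $W_\ell$ with weights $v_\ell(\hat\alpha)$. Define

$$U=\sum_\ell W_\ell\{Z_\ell-\bar Z_\ell(\hat\alpha)\},\qquad \hat H=\sum_\ell v_\ell(\hat\alpha)(W_\ell-\bar W)^{\otimes2},\qquad Q=U^T\hat H^{-1}U .$$

The level-$\gamma$ test rejects when $Q$ exceeds $c_\gamma$, the upper $\gamma$ quantile of $\chi^2_{J-1}$.

Let $Q^\circ$ be the same statistic with all sums over $\ell$ restricted to unflagged cases. It uses sequences only to predict the strains of other participants.

### 3.2 Estimation of strain-specific vaccine efficacy

Let $\tilde q_c$ be the full $J$-vector of placebo strain proportions in cell $c$. The all-cause hazard ratio there is $\tilde q_c^T\theta$, which is linear in $\theta=(\theta_1,\dots,\theta_J)^T$.

Suppose the cell has $M'_c\ge2$ sequenced placebo cases, with strain indicator vectors $u_1,\dots,u_{M'_c}\in\mathbb R^J$ and mean $\bar u_c$. Put

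$$\hat P_c=\frac1{M_c'(M_c'-1)}\sum_{i\ne i'}u_iu_{i'}^T,\qquad D_{cz}=\int_c\frac{Y_{k0,1-z}}{Y_{k00}+Y_{k01}}\,dN_{k0z},$$

where $N_{k0z}$ counts unflagged cases in arm $z$. With $\sum'$ denoting summation over such cells, define

$$\hat\theta=\Big({\sum}'D_{c0}\hat P_c\Big)^{-1}{\sum}'D_{c1}\bar u_c .$$

Omitting the terms $i=i'$ removes attenuation bias, as in jackknife instrumental variables estimation (Angrist et al., 1999).

## 4 Asymptotic properties of the tests and the estimator

Condition A, stated in the Appendix, requires that the strata grow in size and that none dominates. It places no lower bound on $\pi_k$. Define

$$e_n=\frac1I\sum_cI_c\left\{\pi_k+(1-\pi_k)E\frac{M_cF^2}{1+(M_c-1)F}\right\},\qquad M_c\sim\text{Bin}\Big(n_k,\frac{\pi_kd_c}{n_k}\Big), \tag{5}$$

and assume that $e_n\to e$. Let $\beta(x)=P\{\chi^2_{J-1}(x)>c_\gamma\}$, where $x$ is the noncentrality. Finally, put

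$$G_\ell=(1,(W_\ell-\mu)^T)^T,\qquad H=\sum_\ell v_\ell(\alpha_0)G_\ell^{\otimes2}.$$

### 4.1 Asymptotic results for the weighted log-rank test

Validity of the test requires neither (3) nor constancy of the mix within cells.

**Theorem 4.1.** *Assume Condition A and $H_{B0}$, with arbitrary nonrandom mixes. If the smallest eigenvalue of $EH/I$ is bounded away from zero, then $Q$ converges in distribution to $\chi^2_{J-1}$.*

*The same holds for $Q^\circ$, with $H$ restricted to unflagged cases, even if some flagged cases yield no sequence. These failures may depend arbitrarily on the flagged participants, provided they are independent across strata and, given the flags, independent of the unflagged participants.*

In particular, $Q^\circ$ remains valid when sequencing failure depends on strain and arm, or is certain at low viral load.

**Theorem 4.2.** *Assume Condition A, mixes in $\mathcal G(\mu,F)$, and $e>0$. Under (2), for any functions $g_k$ and any sequence $h$ with $h^T\Sigma h=\eta^2$,*

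$$\liminf P(Q>c_\gamma)\ge\beta(e\eta^2).$$

*The probability converges to $\beta(e\eta^2)$ if $\eta=0$ or if all $\Gamma_{\mathcal C}=0$. The same holds for $Q^\circ$ with $e^\circ=\lim(e_n-\sum_k\pi_kI_k/I)$ in place of $e$, if this limit exists and is positive.*

When $\max_k\pi_k\to0$, we have $e^\circ=e$, so the robustness of $Q^\circ$ costs no efficiency. Both theorems remain true if $\mu$ and $F$ in (4) are replaced by consistent estimates computed from the flagged participants.

### 4.2 An upper bound on the power of every test

The competing tests in the next theorem may use knowledge of $\mu$, $F$ and the reference design.

**Theorem 4.3.** *Assume Condition A, and let $\eta>0$.*

*(a) Let the $q_c$ be independent Dirichlet$(\kappa\mu_1,\dots,\kappa\mu_J)$ vectors, and let $g_k=\bar z_k$. Any tests $\phi_n$ with $\limsup E_0\phi_n\le\gamma$ satisfy*

$$\limsup\ \inf_{h^T\Sigma h=\eta^2}E_h\phi_n\le\beta(e\eta^2).$$

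*(b) Suppose all cells form one group. Take $\zeta_n\to0$ with $\zeta_n^{-2}\sum_kd_k^2/d^2\to0$. Let $\mathcal Q_n$ consist of the nonrandom, cellwise constant mixes that satisfy (3) with error at most $\zeta_n$. Among tests of asymptotic level $\gamma$ uniformly over $\mathcal Q_n$, the largest limiting minimum power over $\mathcal Q_n$, all $g_k$ and $h^T\Sigma h=\eta^2$ is $\beta(e\eta^2)$.*

Complete sequencing gives $e=1$. Theorems 4.2 and 4.3 therefore identify $e$ as the exact minimax efficiency relative to complete sequencing. Part (b) shows that this conclusion does not depend on treating the baseline hazards as random.

### 4.3 Asymptotic results for estimation

Here the sieve effect need not be local. Let $\lambda_{0kj}=\lambda_kq_{kj}$, take $\alpha_0=0$ in the reference design, and put $\Delta=\max_{i,j}|\theta_i-\theta_j|$.

**Theorem 4.4.** *Assume Condition A and cellwise constant mixes that are independent across strata. Suppose that, for some fixed $\varepsilon>0$,*

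- *$\varepsilon\le\theta_j\le1/\varepsilon$ for all $j$;*
- *$\pi_k=\pi\le1-\varepsilon$ for all $k$, and $\pi d_c\ge\varepsilon$ for all $c$;*
- *the smallest eigenvalue of $\sum_cd_cE\tilde q_c^{\otimes2}$ is at least $\varepsilon d$.*

*(a) Then $\hat\theta-\theta=O_P(d^{-1/2}+\Delta m^{-1/2})$.*

*(b) Suppose also that the mixes are nonrandom, with $q_{c2}\le q_{c1}/\varepsilon$ for all $c$. There is a second parameter value, with the same $\lambda_k$ and with $\theta$ and the $q_c$ changed by $O(m^{-1/2})$, such that every estimator of $\theta_2$ has error at least*

$$c_0\big(d^{-1/2}+|\theta_2-\theta_1|m^{-1/2}\big)$$

*with probability at least $1/4$ at one of the two values. The constant $c_0>0$ depends only on $\varepsilon$ and $J$.*

Thus the number of cases governs the detection of a sieve effect, while the number of sequences governs the measurement of a fixed nonzero one.

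## 5 Relative efficiency and the number of sequences

Suppose all cells form one group, $d_c$ is bounded below, $\pi_k\to\pi$, and $\pi_kd_c\to\bar m<\infty$. Then

$$e=\pi+(1-\pi)F\,E\frac{M}{M+\kappa},\qquad M\sim\text{Poisson}(\bar m).$$

This is positive exactly when $\bar m>0$. A number of sequences proportional to the number of cells is therefore necessary and sufficient for nontrivial minimax power against effects of order $d^{-1/2}$. Since $K$ may diverge arbitrarily slowly, so may $m$. As $\bar m\to\infty$, the efficiency increases to $\pi+(1-\pi)F$.

For comparison, we evaluate the AIPW covariance in Theorem 4.4 of Heng et al. (2022) under $H_{B0}$. Take a common $\pi>0$, supply the true mixes as the cause model, and suppose (3) holds with $\Gamma_{\mathcal C}=0$. The influence term for strain $j$ is

$$\int(Z-\bar z_k)\{d\mathcal M_j+(R/\pi-1)(dN_j-q_{kj}\,dN)\},$$

where $N_j$ counts type-$j$ failures, $\mathcal M_j$ is its martingale, and $N=\sum_jN_j$. The two parts are uncorrelated. With $\tilde\mu=(\mu_1,\dots,\mu_J)^T$, the total covariance is

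$$I\big[\operatorname{diag}\tilde\mu+(\pi^{-1}-1)(1-F)(\operatorname{diag}\tilde\mu-\tilde\mu^{\otimes2})\big],$$

and the derivative matrix is $I\operatorname{diag}\tilde\mu$. Relative to complete sequencing, the variance of every contrast of the $\alpha_j$ is multiplied by $F+(1-F)/\pi$. Hence

$$e_{\rm AIPW}=\frac{\pi}{1-F+\pi F},$$

which tends to zero with $\pi$.

**Table 1.** Efficiency relative to complete sequencing at $\pi=0.02$, computed from the formulas above.

| $F$ | AIPW, true mixes supplied | $\bar m=1$ | $\bar m=2$ | $\bar m=5$ | $\bar m\to\infty$ |
|---|---|---|---|---|---|
| 0.2 | 0.025 | 0.053 | 0.078 | 0.123 | 0.216 |
| 0.5 | 0.039 | 0.200 | 0.298 | 0.413 | 0.510 |
| 0.8 | 0.093 | 0.437 | 0.615 | 0.753 | 0.804 |

The possible gain is much smaller when sequencing is common. At $\pi=F=0.5$, AIPW has efficiency $0.67$ and $e$ is at most $0.75$.

The gain relies on the assumption in (1) that each $VE_j$ is constant across strata and time. Waning or regional effect modification that is correlated with the strain mix would be mistaken for a sieve effect. The power bound concerns data without auxiliary marks, and we have not studied finite-sample performance.

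## Appendix

**Condition A.** For some fixed $\varepsilon>0$:

- (A.1) $y_{kz}(\tau)\ge\varepsilon$ for all $k$ and $z$.
- (A.2) $\min_kn_k\to\infty$, $\min_kd_k\ge\varepsilon$, and $\sum_kd_k^2/d^2\to0$.

By (A.1), $\Lambda_k=\int_0^\tau\lambda_k\,dt$ is bounded and $d_k\asymp I_k\asymp n_k\Lambda_k$. By (A.2), $I\to\infty$, and the number of cases in stratum $k$ has second moment $O(d_k^2)$. Order symbols below are uniform in strata, cells, times and mixes. It suffices to argue along subsequences on which the relevant bounded sequences converge.

### A.1 A common expansion

Use a filtration that first reveals the mixes, flags and arms, then follows the flagged participants over $[0,\tau]$, and then follows the unflagged participants, including their unobserved strains. Type-$j$ cases with flag $r$ in arm $z$ have intensity

$$Y_{krz}\lambda_kq_{kj}e^{\alpha_0z}e^{b_j(z-g_k)}.$$

The vector $G_{krj}(t)$ assigned to such a case is $(1,\xi_j^T)^T$ if $r=1$, and $(1,(\hat q_c-\mu)^T)^T$ if $r=0$. It is bounded and predictable.

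Let $S=\sum_\ell G_\ell\{Z_\ell-\bar Z_\ell(\alpha_0)\}$, and let $S_k,H_k$ be the contributions of stratum $k$ to $S,H$. Put

$$\Phi_{kr}=\frac{Y_{kr0}Y_{kr1}e^{\alpha_0}}{Y_{kr0}+Y_{kr1}e^{\alpha_0}},\qquad 0/0=0 .$$

Summing the intensities over $z$ shows that $S_k$ has compensator

$$A_k=\sum_{r,j}\int G_{krj}(e^{b_j}-1)e^{-b_jg_k}\Phi_{kr}q_{kj}\lambda_k\,dt=O(d_kI^{-1/2}).$$

The predictable variation of $S_k-A_k$ and the compensator of $H_k$ both equal $\Omega_k+O(d_kI^{-1/2})$, where

$$\Omega_k=\sum_{r,j}\int G_{krj}^{\otimes2}\Phi_{kr}q_{kj}\lambda_k\,dt .$$

The Burkholder–Davis–Gundy inequality gives $E\|S_k-A_k\|^4=O(d_k^2)$. Also $E\|H_k\|^2=O(d_k^2)$. Strata are independent, so $\sum_kA_k$ has variance $O(\sum_kd_k^2/I)=o(I)$.

Suppose $\sum_kE\Omega_k/I\to\Omega$ and $\sum_kEA_k/\sqrt I\to\nu$. Lyapunov's theorem and Chebyshev's inequality give

$$S/\sqrt I\xrightarrow{\mathcal D}N(\nu,\Omega),\qquad H/I\xrightarrow{P}\Omega. \tag{6}$$

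Index the first coordinate by $0$ and the remaining block by $1$, and suppose $\Omega$ is nonsingular. The equation for $\hat\alpha$ is monotone, with derivative $-\sum_\ell v_\ell(a)$, and

$$e^{-|a-\alpha_0|}v_\ell(\alpha_0)\le v_\ell(a)\le e^{|a-\alpha_0|}v_\ell(\alpha_0).$$

It follows that $\hat\alpha-\alpha_0=S_0/H_{00}+o_P(I^{-1/2})$ and

$$U=S_1-H_{10}S_0/H_{00}+o_P(\sqrt I),\qquad \hat H=H_{11}-H_{10}H_{01}/H_{00}+o_P(I). \tag{7}$$

For $Q^\circ$, omit the terms with $r=1$.

Now let $\mu$ and $F$ be estimated consistently from the flagged participants. Only the unflagged weights change, and they change by a predictable amount that is uniformly $o_P(1)$. This changes $H$ by $o_P(I)$. It changes $S$ by a compensator of order $o_P(\sqrt I)$ plus a martingale with predictable variation $o_P(I)$. By Lenglart's inequality, (6) and (7) are unaffected.

### A.2 Proof of Theorem 4.1

Under $H_{B0}$ every $A_k$ is zero, so (6) and (7) give the result. Sequencing failures can be revealed before the unflagged participants are followed. They then leave the unflagged intensities, the predictability of the weights and the independence of strata unchanged. This proves the claim for $Q^\circ$. ∎

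### A.3 Proof of Theorem 4.2

Put $\pi_{k1}=\pi_k$ and $\pi_{k0}=1-\pi_k$. Given the mixes, $Y_{krz}(t)$ is binomial with index $n_k$ and probability $\pi_{kr}y_{kz}(t)\{1+O(I^{-1/2})\}$. The function defining $\Phi_{kr}$ is Lipschitz and homogeneous of degree one. Therefore

$$E\big|\Phi_{kr}-n_k\pi_{kr}\bar z_k(1-\bar z_k)s_k\big|=O(n_k^{1/2}+n_kI^{-1/2})=o(n_k). \tag{8}$$

Write $\xi_j^+=(1,\xi_j^T)^T$ and $\hat q_c^+=(1,(\hat q_c-\mu)^T)^T$. Since the weights are bounded, (8) gives

$$\sum_kE\Omega_k=\sum_cI_cE\Big[\pi_k\sum_jq_{cj}(\xi_j^+)^{\otimes2}+(1-\pi_k)(\hat q_c^+)^{\otimes2}\Big]+o(I),$$

$$\sqrt I\sum_kEA_k=\sum_cI_cE\Big[\pi_k\sum_jq_{cj}\xi_j^+\xi_j^T+(1-\pi_k)\hat q_c^+(q_c-\mu)^T\Big]h+o(I).$$

With $M_c$ distributed as in (5), define

$$w_c=E\frac{M_c}{M_c+\kappa},\qquad w_c'=E\frac{M_c(M_c-1)}{(M_c+\kappa)^2},\qquad w_c''=E\frac{M_c}{(M_c+\kappa)^2}.$$

These are constant within groups. The expectation in (5) is $Fw_c$. Since $F(M-1)+1=F(M+\kappa)$,

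$$Fw_c'+w_c''=Fw_c,\qquad 0\le w_c'\le w_c. \tag{9}$$

Under (2), given the mixes, the binomial probability for $M_c$ is multiplied by $1+O(I^{-1/2})$. Each of the three functions $f$ just averaged satisfies $|f(M+1)-f(M)|=O\{1/(M+1)\}$. For $M'\sim\text{Bin}(n-1,p)$ we have $E(M'+1)^{-1}\le1/(np)$, so

$$\Big|\frac{d}{dp}Ef\{\text{Bin}(n,p)\}\Big|=n\,\big|E\{f(M'+1)-f(M')\}\big|=O(1/p).$$

The three expectations thus change by $O(I^{-1/2})$.

Given $M_c$ and the mixes, the strain counts are multinomial with probabilities $q_{cj}\{1+O(I^{-1/2})\}$. Consequently

$$\begin{aligned}E(\hat q_c-\mu\mid q)&=w_c(q_c-\mu)+o(1),\\ E\{(\hat q_c-\mu)^{\otimes2}\mid q\}&=w_c'(q_c-\mu)^{\otimes2}+w_c''\sum_jq_{cj}\xi_j^{\otimes2}+o(1).\end{aligned} \tag{10}$$

The matrix $\sum_jq_{cj}\xi_j^{\otimes2}$ is affine in $q_c$ and equals $\Sigma$ at $q_c=\mu$. Substituting (10) and using (3) and (9), we obtain $\Omega=\operatorname{diag}(1,\Omega_{11})$ and $\nu=(0,(Bh)^T)^T$, where

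$$\Omega_{11}=e\Sigma+\lim\frac1I\sum_{\mathcal C}(1-\pi_{\mathcal C})w'_{\mathcal C}\Gamma_{\mathcal C},\qquad B=e\Sigma+\lim\frac1I\sum_{\mathcal C}(1-\pi_{\mathcal C})w_{\mathcal C}\Gamma_{\mathcal C}.$$

Hence $e\Sigma\preceq\Omega_{11}\preceq B$. By (6) and (7), $Q$ has a noncentral chi-square limit with noncentrality

$$h^TB\Omega_{11}^{-1}Bh\ \ge\ h^TBh\ \ge\ e\eta^2 .$$

Equality holds if $h=0$ or all $\Gamma_{\mathcal C}=0$. Omitting the flagged terms replaces $e$ by $e^\circ$ and the first diagonal entry of $\Omega$ by $\lim\sum_k(1-\pi_k)I_k/I\ge e^\circ$. This gives the result for $Q^\circ$. ∎

### A.4 Proof of Theorem 4.3

*Expansion of the likelihood ratio.* First suppose that the mixes and all strains are observed. Let $Y_i(t)=1\{X_i\ge t\}$. Participant $i$ in stratum $k$ has likelihood ratio

$$\mathcal L_{ki}=\exp\Big[\delta_ib_{V_i}\{Z_i-\bar z_k(X_i)\}-\sum_j\int Y_ie^{\alpha_0Z_i}\lambda_kq_{kj}\{e^{b_j(Z_i-\bar z_k)}-1\}\,dt\Big].$$

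Taylor expansion gives $\mathcal L_{ki}-1=h^T\sigma_{ki}/\sqrt I+O\{(\delta_i+\Lambda_k)/I\}$, where

$$\sigma_{ki}=\delta_i\xi_{V_i}\{Z_i-\bar z_k(X_i)\}-\int(q_k-\mu)(Z_i-\bar z_k)Y_ie^{\alpha_0Z_i}\lambda_k\,dt .$$

Given the mixes, both $\mathcal L_{ki}-1$ and $\sigma_{ki}$ have null mean zero. The second and fourth moments of $\delta_i+\Lambda_k$ are $O(d_k/n_k)$. Thus $x=E_0\{(\mathcal L_{ki}-1)^2\mid q\}=O\{d_k/(n_kI)\}$, and conditional independence gives

$$E_0\Big[\Big\{\prod_i\mathcal L_{ki}-1-\sum_i(\mathcal L_{ki}-1)\Big\}^2\,\Big|\,q\Big]=(1+x)^{n_k}-1-n_kx=O(d_k^2/I^2).$$

The sum over $i$ of the Taylor remainders has second moment $O(d_k/I^2)$.

The observed-data likelihood ratio $L_k$ of stratum $k$ is the null conditional expectation of $\prod_i\mathcal L_{ki}$ given the observed data. Therefore

$$L_k=1+h^T\tilde\sigma_k/\sqrt I+\rho_k,\qquad \tilde\sigma_k=E_0\Big(\sum_i\sigma_{ki}\,\Big|\,\text{observed data}\Big),$$

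with $E_0\rho_k=0$ and $\sum_kE_0\rho_k^2\to0$. Rosenthal's and Jensen's inequalities give $E_0\|\tilde\sigma_k\|^4=O(d_k^2)$.

Let $\mathcal I=\lim I^{-1}\sum_k\operatorname{Cov}_0\tilde\sigma_k$. The preceding bounds and independence across strata imply that $\max_k|L_k-1|\to0$ and $\sum_k(L_k-1)^2\to h^T\mathcal Ih$ in probability. Hence

$$\log\prod_kL_k=h^T\Xi_n-\tfrac12h^T\mathcal Ih+o_P(1),\qquad \Xi_n=I^{-1/2}\sum_k\tilde\sigma_k\xrightarrow{\mathcal D}N(0,\mathcal I). \tag{11}$$

*The information bound.* Under the null, the data $(Z,X,\delta,R)$ are independent of the mixes. Given both, the strains of cases in cell $c$ are independent draws from $q_c$. By Dirichlet conjugacy, $\hat q_c$ is the posterior mean of $q_c$, and also of $x_V$ for each unsequenced case in $c$.

The unflagged part of $\tilde\sigma_k$ is therefore

$$\sum_c(\hat q_c-\mu)\sum_{i:R_i=0}\int_c(Z_i-\bar z_k)\,d\mathcal M_i,$$

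where $\mathcal M_i$ is the all-cause martingale of participant $i$. Given the flags and the flagged data, this has mean zero and covariance $(n_{k0}/n_k)\sum_cI_c(\hat q_c-\mu)^{\otimes2}$, where $n_{k0}$ is the number unflagged. By (9) and (10), its unconditional covariance is

$$(1-\pi_k)F\sum_cI_cw_c\Sigma+o(d_k).$$

The flagged part of $\tilde\sigma_k$ is a function of the flags and the flagged data, so it is uncorrelated with the unflagged part. It is a conditional expectation of $\sum_iR_i\sigma_{ki}$, whose covariance is $\pi_kI_k\Sigma$. Adding the two contributions shows that $\mathcal I\preceq e\Sigma$.

*The power bound.* Pass to a subsequence on which $(\phi_n,\Xi_n)$ converges in null distribution. By (11) and Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), $E_h\phi_n$ converges for every $h$ to the power of a level-$\gamma$ test based on one observation from $N(\mathcal Ih,\mathcal I)$. If $e=0$, this power is at most $\gamma$.

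If $e>0$, that observation can be simulated from one with law $N(e\Sigma h,e\Sigma)$. Multiply the latter by $\mathcal I(e\Sigma)^{-1}$ and add independent centered normal noise with covariance $\mathcal I-\mathcal I(e\Sigma)^{-1}\mathcal I\succeq0$.

Now average over $\Sigma^{1/2}h$ uniform on the sphere of radius $\eta$. In the experiment $N(e\Sigma h,e\Sigma)$, the averaged likelihood ratio increases with the standardized norm of the observation. By the Neyman–Pearson lemma, average power is at most $\beta(e\eta^2)$. Dominated convergence proves (a).

For (b), Chebyshev's inequality shows that the Dirichlet mixes belong to $\mathcal Q_n$ with probability tending to one. A test of uniform level over $\mathcal Q_n$ thus meets the hypothesis of (a). Its minimum power over $\mathcal Q_n$ is at most its Dirichlet-averaged power plus $o(1)$, which gives the upper bound. If $e>0$, Theorem 4.2 applies along every sequence from $\mathcal Q_n$, so $Q$ attains the bound. If $e=0$, the test that rejects at random with probability $\gamma$ attains it. ∎

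### A.5 Proof of Theorem 4.4

(a) Put $\Psi_k=Y_{k00}Y_{k01}/(Y_{k00}+Y_{k01})$. In the filtration of Section A.1, $D_{c0}$ and $D_{c1}$ have compensators $\int_c\Psi_k\lambda_k\,dt$ and $\tilde q_c^T\theta\int_c\Psi_k\lambda_k\,dt$. Write

$${\sum}'(D_{c1}\bar u_c-D_{c0}\hat P_c\theta)={\sum}'\bar u_c(D_{c1}-D_{c0}\tilde q_c^T\theta)+{\sum}'D_{c0}(\bar u_c\tilde q_c^T-\hat P_c)\theta . \tag{12}$$

The first sum on the right is a martingale with variance $O(d)$.

For the second sum, condition on the mixes and on all data $(Z,X,\delta,R)$. Its terms are then independent and centered, because $E\bar u_c=\tilde q_c$ and $E\hat P_c=\tilde q_c^{\otimes2}$. Since $(\bar u_c\tilde q_c^T-\hat P_c)\mathbf 1=0$, we may replace $\theta$ by $\theta-\theta_1\mathbf 1$. The variance bounds for a mean and a $U$-statistic show that the term for cell $c$ has conditional second moment $O(\Delta^2D_{c0}^2/M_c')$.

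Now $D_{c0}$ is at most the number of unflagged placebo cases in $c$. Given $M_c'$ and the mixes, this number is binomial with mean $O(d_c)$, and $d_c\ge\varepsilon$. Also $E(M_c'+1)^{-1}=O\{1/(\pi d_c)\}$. The second sum in (12) therefore has second moment $O(\Delta^2d/\pi)=O(\Delta^2d^2/m)$.

It remains to bound the inverse matrix. By independence across strata and (A.2),

$${\sum}'D_{c0}\hat P_c=\sum_cE\Big[1\{M_c'\ge2\}\,\tilde q_c^{\otimes2}\int_c\Psi_k\lambda_k\,dt\Big]+o_P(d).$$

Given the mixes, $P(M_c'\ge2)$ is bounded below because $\pi d_c\ge\varepsilon$. As in (8), $\Psi_k/n_k$ is within $o(1)$ in $L^1$ of a function bounded away from zero. The displayed expectation thus dominates a positive constant times $\sum_cd_cE\tilde q_c^{\otimes2}$. The inverse matrix is $O_P(1/d)$, and (12) proves (a).

(b) For small $u>0$, put

$$q'_{c2}=\frac{q_{c2}}{1+u},\qquad q'_{c1}=q_{c1}+\frac{uq_{c2}}{1+u},\qquad \theta_2'=\theta_2+u(\theta_2-\theta_1),$$

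and leave the other parameters unchanged. The all-cause hazards in both arms are unchanged. Given the all-cause data, each strain probability for a sequenced case is multiplied by $1+O(u)$. The Kullback–Leibler divergence between the two laws is therefore $O(mu^2)$.

Take $u$ to be a small constant times $m^{-1/2}$, so that the divergence is at most $1/2$. By Pinsker's inequality the total variation distance is at most $1/2$. Any estimator then errs by at least $u|\theta_2-\theta_1|/2$ with probability at least $1/4$ under one of the two laws.

Alternatively, change only $\theta_2$, by an amount $u$. The divergence is $O(du^2)$ even with complete sequencing, and the same argument gives a lower bound of order $d^{-1/2}$. Choosing the perturbation that gives the larger bound proves (b). ∎

## References

Angrist, J. D., Imbens, G. W. and Krueger, A. B. (1999). Jackknife instrumental variables estimation. *Journal of Applied Econometrics* 14, 57–67.

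Antunes, L., et al. (2026). Modelling approaches for estimating vaccine effectiveness of consecutive SARS-CoV-2 variant sublineages in the absence of study-specific genetic sequencing data, VEBIS hospital network, Europe, 2023/24. *PLoS One* 21, e0343988.

Bakoyannis, G., Zhang, Y. and Yiannoutsos, C. T. (2020). Semiparametric regression and risk prediction with competing risks data under missing cause of failure. *Lifetime Data Analysis* 26, 659–684.

Balding, D. J. and Nichols, R. A. (1995). A method for quantifying differentiation between populations at multi-allelic loci and its implications for investigating identity and paternity. *Genetica* 96, 3–12.

Bühlmann, H. (1967). Experience rating and credibility. *ASTIN Bulletin* 4, 199–207.

Gao, G. and Tsiatis, A. A. (2005). Semiparametric estimators for the regression coefficients in the linear transformation competing risks model with missing cause of failure. *Biometrika* 92, 875–891.

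Glynn, A. N., Wakefield, J., Handcock, M. S. and Richardson, T. S. (2008). Alleviating linear ecological bias and optimal design with subsample data. *Journal of the Royal Statistical Society A* 171, 179–202.

Goetghebeur, E. and Ryan, L. (1990). A modified log rank test for competing risks with missing failure type. *Biometrika* 77, 207–211.

Goetghebeur, E. and Ryan, L. (1995). Analysis of competing risks survival data when some failure types are missing. *Biometrika* 82, 821–833.

Heng, F., Sun, Y. and Gilbert, P. B. (2022). Estimation and hypothesis testing of strain-specific vaccine efficacy with missing strain types, with applications to a COVID-19 vaccine trial. arXiv:2201.08946.

Hyun, S., Lee, J. and Sun, Y. (2012). Proportional hazards model for competing risks data with missing cause of failure. *Journal of Statistical Planning and Inference* 142, 1767–1779.

Lu, K. and Tsiatis, A. A. (2005). Comparison between two partial likelihood approaches for the competing risks model with missing cause of failure. *Lifetime Data Analysis* 11, 29–40.

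Morris, C. N. (1983). Natural exponential families with quadratic variance functions: statistical theory. *Annals of Statistics* 11, 515–529.

Peng, J., Juraska, M., Shaw, P. A. and Gilbert, P. B. (2025). Vaccine sieve analysis on deep sequencing data using competing risks Cox regression with failure type subject to misclassification. arXiv:2512.09262.

Prentice, R. L. and Sheppard, L. (1995). Aggregate data studies of disease risk factors. *Biometrika* 82, 113–125.

Tosteson, T. D. and Tsiatis, A. A. (1988). The asymptotic relative efficiency of score tests in a generalized linear model with surrogate covariates. *Biometrika* 75, 507–514.

van der Laan, L. and Gilbert, P. B. (2023). Semiparametric inference for relative heterogeneous vaccine efficacy between strains in observational case-only studies. arXiv:2303.11462.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

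Wright, S. (1951). The genetical structure of populations. *Annals of Eugenics* 15, 323–354.

Zhang, Y., Chakrabortty, A. and Bradic, J. (2023). Double robust semi-supervised inference for the mean: selection bias under MAR labeling with decaying overlap. *Information and Inference* 12, 2066–2159.
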